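# Factorially Many Tipping Points in Sensitivity Analysis for Binary Data under the Saturated No Self-Censoring Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analysis for the no self-censoring (NSC) model varies a parameter $\lambda$, the conditional log odds ratio between each outcome and its own missingness indicator. We determine how irregularly an estimand can depend on $\lambda$ when there are $K$ binary outcomes and the model is otherwise saturated. Over all positive observed-data laws, the largest number of alternating swings of a fixed size is $K^{(1/2+o(1))K}$ on a fixed bounded interval, and $K^{(1+o(1))K}$ on the real line. Both rates are attained by a single prevalence that moves between nearly zero and nearly one. We also show that every continuous function from $[0,2]$ to $[0,1]$ is a uniform limit of sensitivity curves as $K$ grows. For a fixed Lipschitz bound, the worst-case approximation error is $3^{-(1+o(1))K}$. These are population-level results, and the extremal laws have very small cells. A table with two outcomes and 2,000 subjects shows that a conclusion can hold at both ends of a sensitivity range and fail in between.

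## 1 Introduction

Assumptions about data that are missing not at random cannot be verified, so an analysis is usually repeated over a range of departures from them. A value of the sensitivity parameter at which the conclusion changes is called a tipping point (Liublinska and Rubin, 2014). With one incomplete binary outcome, the prevalence increases with the log odds ratio between the outcome and its missingness indicator. It crosses a threshold at most once, and the two ends of a range determine whether a conclusion holds throughout.

For several outcomes with non-monotone missingness, one benchmark is the no self-censoring (NSC) model (Shpitser, 2016; Sadinle and Reiter, 2017; Malinsky et al., 2022). Ren et al. (2023) develop multiple imputation under NSC, together with a sensitivity analysis that adds $\lambda\sum_k M_kY_k$ to the loglinear model. In a cocaine treatment trial they examine $\lambda\in[0,2]$, with a clinician's judgment favoring $e^\lambda$ between 2 and 3. It would be useful to supplement their method with a guarantee on the shape of the estimand as a function of $\lambda$. Monotonicity, or a small bound on the number of tipping points, would limit what a scan can overlook.

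The closest earlier work is that of Sadinle and Reiter (2017). They identify the full-data law at each sensitivity value by a recursion over patterns, and explore it numerically. Phung et al. (2025) use a related recursion for imputation. Tompsett et al. (2018) point out that conditional sensitivity parameters differ from marginal ones. Recent lower bounds for nonignorable missingness (Ma et al., 2024; Verchand et al., 2026) concern estimation error in contamination models. We know of no earlier bounds on the number of tipping points under NSC.

In this paper we find the best guarantee available for the saturated model over all positive observed-data laws. The observed table has $3^K$ cells, yet a prevalence can swing between nearly zero and nearly one $K^{(1/2+o(1))K}$ times within $[0,2]$. The exponent $1/2$ is optimal. It rises to 1, again optimally, when $\lambda$ is unrestricted. Moreover, the curve can approximate any continuous shape once $K$ is large.

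The constructions embed a neural network in the identifying recursion. Creating oscillations by repeated folding is a known idea (Montúfar et al., 2014; Telgarsky, 2016), but folding a bounded number of times per outcome gives only $e^{O(K)}$ of them. We instead produce one oscillation for each chain in a large family of nested missingness patterns. The matching upper bound comes from the total curvature of the curve.

Section 2 defines the curves, proves the upper bounds and gives the embedding. Section 3 establishes the two asymptotic results. Section 4 works through a small table, and Section 5 discusses the scope of the results.

## 2 Methods

Let $Y\in\{0,1\}^K$, and let $M_k=1$ if $Y_k$ is missing. We identify a pattern with its set $m\subseteq[K]=\{1,\dots,K\}$ of missing coordinates. Write $y_m$ and $y_{-m}$ for the missing and observed parts of $y$, and $|y_m|=\sum_{k\in m}y_k$. An observed-data law $P$ assigns probabilities to the $3^K$ cells $(m,y_{-m})$. All of these probabilities are assumed positive. Logarithms are natural, $\operatorname{sp}(x)=\log(1+e^x)$, and $\operatorname{expit}(x)=e^x/(1+e^x)$.

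### 2.1 Sensitivity Curves under NSC

With every interaction permitted by NSC retained, the sensitivity model of Ren et al. (2023, Section 2.3) is

$$
Q_\lambda(y,m)=\exp\Big\{\lambda|y_m|+\sum_{S\subseteq m}x_S(y_{-S})\Big\}. \tag{1}
$$

The unrestricted function $x_S$ collects the loglinear terms whose missingness factor is $\prod_{k\in S}M_k$. NSC is the case $\lambda=0$. The law (1) has observed-data law $P$ if and only if

$$
x_m(y_{-m})=\log P(m,y_{-m})-\log\sum_{y_m}\exp\Big\{\lambda|y_m|+\sum_{S\subsetneq m}x_S(y_{-S})\Big\} \tag{2}
$$

for every cell. This is the recursion of Sadinle and Reiter (2017), and it determines $Q_\lambda$ uniquely.

The equivalence also holds for unnormalized positive arrays. By Möbius inversion, any function of $m$ can be written as a sum of constants over $S\subseteq m$. Hence multiplying $P(m,\cdot)$ by a positive constant multiplies $Q_\lambda(\cdot,m)$ by that constant and leaves the other patterns unchanged. We call this *rescaling* a pattern.

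For an endpoint $\phi:\{0,1\}^K\to[0,1]$, the *sensitivity curve* is

$$
\psi(\lambda)=E_{Q_\lambda}\phi(Y),
$$

with $P$ held fixed. When $\phi(Y)=Y_1$ we call it a *prevalence curve*.

A curve makes $N$ *swings of size* $\delta$ on a closed interval $I$ if there are points $\lambda_0<\dots<\lambda_N$ in $I$ such that the increments $\psi(\lambda_i)-\psi(\lambda_{i-1})$ alternate in sign and have absolute value at least $\delta$. Let $N_K(I,\delta)$ be the largest such $N$ over all $P$ and $\phi$.

### 2.2 Upper Bounds

For a smooth function $f$ on $\mathbb R$, put

$$
\|f\|=\sup|f'|+\int_{\mathbb R}|f''|.
$$

A similar quantity measures the complexity of shallow networks in Savarese et al. (2019).

**Theorem 1.** *Let $K\ge1$ and $\phi:\{0,1\}^K\to[0,1]$.*

*(a) As a function of $e^\lambda$ and the cells of $P$, the curve $\psi$ is a ratio of polynomials of total degree at most $2\cdot4^KK!$, with positive denominator.*

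*(b) For every positive $P$, $\|\psi\|\le4\cdot10^KK!$.*

*(c) If $I$ has length $\Lambda\in(0,\infty]$, then*

$$
N_K(I,\delta)\le\min\Big\{4^{K+1}K!,\ 2\sqrt{10^KK!\,\Lambda/\delta}\Big\}.
$$

*Proof.* For a cell with $|m|=s$, the right side of (2) involves $\binom sj2^{s-j}$ quantities $x_S(y_{-S})$ with $|S|=j$. For every $\gamma>0$,

$$
\sum_{j<s}\binom sj2^{s-j}\gamma^jj!\le(e^{2/\gamma}-1)\gamma^ss!. \tag{3}
$$

(a) The sum in (2) has degree at most $s$ in $e^\lambda$ and at most one in each $\exp x_S(y_{-S})$. Clearing denominators inductively expresses $\exp x_m(y_{-m})$ as a ratio of nonzero polynomials with nonnegative coefficients and degree at most $d_s$, where

$$
d_0=1,\qquad d_s=s+\sum_{j<s}\binom sj2^{s-j}d_j.
$$

Since $1/4+e^{1/2}-1<1$, induction and (3) give $d_s\le4^ss!$. Clearing denominators in $\sum_{y,m}\phi(y)Q_\lambda(y,m)$ in the same way gives degree at most $K+e^{1/2}4^KK!\le2\cdot4^KK!$.

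(b) Suppose $F=\Phi(f_1,\dots,f_r)$, where $\Phi$ is smooth and convex, and $|\partial_i\Phi|\le c_i$ along the curve $(f_1,\dots,f_r)$. We claim that

$$
\|F\|\le3\sum_ic_i\|f_i\|. \tag{4}
$$

First, $|F'|\le\sum_ic_i\sup|f_i'|$. Next, the Hessian term in $F''$ is nonnegative, so the negative part of $F''$ is at most $\sum_ic_i|f_i''|$. For any $a<b$, therefore,

$$
\int_a^b|F''|\le F'(b)-F'(a)+2\sum_ic_i\int_a^b|f_i''|\le2\sum_ic_i\|f_i\|.
$$

This proves (4).

The logarithm of the sum in (2) is convex in $\lambda$ and the quantities $x_S(y_{-S})$, regarded as separate arguments. Its partial derivative in $\lambda$ lies in $[0,s]$, and the others lie in $[0,1]$. Let $\beta_s$ be the largest value of $\|x_m(y_{-m})\|$ with $|m|=s$. Then $\beta_0=0$ and

$$
\beta_s\le3s+3\sum_{j<s}\binom sj2^{s-j}\beta_j.
$$

Since $0.3+3(e^{0.2}-1)<1$, we obtain $\beta_s\le10^ss!$.

By (1), $\psi$ is a nonnegative combination of exponentials of linear forms in the same arguments, so it too is convex in them. Along the solution of (2), the exponentials sum to one. The partial derivatives thus lie in $[0,K]$ for $\lambda$ and in $[0,1]$ otherwise. Now (4) gives

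$$
\|\psi\|\le3\big(K+e^{0.2}10^KK!\big)\le4\cdot10^KK!.
$$

(c) A curve with $N\ge1$ swings is nonconstant and has at least $N-1$ critical points. By (a), it has at most $4^{K+1}K!-1$ of them.

For the second bound, let $\ell_i=\lambda_i-\lambda_{i-1}$. The mean value theorem gives $\xi_1<\dots<\xi_N$ at which $\psi'$ alternates in sign, with $|\psi'(\xi_i)|\ge\delta/\ell_i$. By the Cauchy–Schwarz inequality,

$$
\|\psi\|\ge|\psi'(\xi_1)|+\sum_{i\ge2}|\psi'(\xi_i)-\psi'(\xi_{i-1})|\ge\sum_i\frac{\delta}{\ell_i}\ge\frac{\delta N^2}{\Lambda}.
$$

Part (b) completes the proof. ∎

### 2.3 Embedding a Network in the Observed Data

An *inclusion network* has a finite label set $D$ and $T\ge1$ layers $\mathcal A_1,\dots,\mathcal A_T$. Each layer is a family of subsets of $D$, none of which contains another. For each $A\in\mathcal A_i$ there is a gate with input

$$
X_{1,A}=\lambda,\qquad X_{i,A}=\sum_{A'\in\mathcal A_{i-1},\ A'\subseteq A}f_{i-1,A'}\quad(i\ge2),
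$$

and value

$$
f_{i,A}=a\pm\operatorname{sp}(b+X_{i,A}).
$$

The sign and the constants $a,b$ are chosen separately for each gate. We also allow identity gates, $f_{i,A}=X_{i,A}$. The output is

$$
G(\lambda)=\operatorname{expit}\Big(b_0+\sum_{A\in\mathcal A_T}f_{T,A}\Big)
$$

for a constant $b_0$.

**Lemma 1.** *Let $G$ be the output of an inclusion network, and let $K\ge|D|+3T+1$. Fix a compact interval $I$, a number $\varepsilon>0$, and positive pattern probabilities $(\pi_m)$. There is a positive observed-data law with these pattern probabilities whose prevalence curve satisfies*

$$
\sup_I|\psi-c-\pi_{[K]}G|<\varepsilon
$$

*for some constant $c\in[0,1-\pi_{[K]}]$. In particular, letting $\pi_{[K]}\to1$ shows that $G$ is a uniform limit on $I$ of prevalence curves with $K$ outcomes.*

*Proof.* An identity gate is the locally uniform limit of $-b+\operatorname{sp}(b+X)$ as $b\to\infty$, so we may assume there are none. By adding unused labels, we may also assume $K=|D|+3T+1$.

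*Step 1: a family in which (2) simplifies.* Choose a real number $a_m$ for every pattern, and a probability $u_{m,k}$ for every $k\in m$. Write $u^{(\lambda)}=ue^\lambda/(1-u+ue^\lambda)$. Let $B_\lambda(\cdot,m)$ be the law of independent binary variables with success probabilities

$$
u_{m,k}^{(\lambda)}\quad(k\in m),\qquad u_{m\cup\{k\},k}\quad(k\notin m).
$$

With $Z=\{k\in m:Y_k=0\}$, define recursively

$$
t_m(\lambda)=a_m-\log E_{B_\lambda(\cdot,m)}\exp\Big\{\sum_{Z\subseteq S\subsetneq m}t_S(\lambda)\Big\}, \tag{5}
$$

and put

$$
\tilde Q_\lambda(y,m)=B_\lambda(y,m)\exp\Big\{\sum_{S\subseteq m}t_S(\lambda)\prod_{k\notin S}y_k\Big\}. \tag{6}
$$

Suppose all $u_{m,k}$ lie in $(0,1)$. Up to a function of $m$ and $\lambda$,

$$
\log B_\lambda(y,m)=\lambda|y_m|+\sum_ky_k\operatorname{logit}u_{m\cup\{k\},k}.
$$

The coefficient of $y_k$ in the last sum depends only on $m\setminus\{k\}$, so it is a sum of constants over $S\subseteq m\setminus\{k\}$. Hence (6) has the form (1).

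Now sum (6) over $y_m$. If some observed coordinate is zero, every product in the exponent vanishes. Otherwise the product indexed by $S$ is the indicator of $Z\subseteq S$, and (5) applies. The sum is therefore the $B_\lambda$-probability of $y_{-m}$, multiplied by $e^{a_m}$ in the second case. It does not depend on $\lambda$. After rescaling the patterns to have probabilities $\pi_m$, (6) is thus the family $Q_\lambda$ of one positive observed-data law.

Formulas (5) and (6) remain meaningful for $u_{m,k}\in[0,1]$. The conditional law of $Y$ in each pattern is jointly continuous in $(u,\lambda)$ there, because its normalizing constant is positive. We may therefore use the values 0 and 1, and move them slightly into $(0,1)$ at the end.

*Step 2: three settings for a pattern $m$.*

- *Constant.* Set every $u_{m,k}=0$. Then $Z=m$ and $t_m=a_m$. If also $a_m=0$, we call $m$ *idle*.
- *Negation at $k$.* Set $u_{m,k}=1$ and the others to zero. Then $t_m=a_m-t_{m\setminus\{k\}}$.
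- *Hinge $(Z_0,k,\theta)$.* Set the probabilities to zero on $Z_0\subseteq m\setminus\{k\}$, to $\operatorname{expit}\theta$ at $k$, and to one elsewhere in $m$. Provided every $S$ with $Z_0\cup\{k\}\subseteq S\subsetneq m$ is idle, (5) becomes

$$
t_m=a_m-\operatorname{sp}(\theta+\lambda+X)+\operatorname{sp}(\theta+\lambda),\qquad X=\sum_{Z_0\subseteq S\subsetneq m}t_S. \tag{7}
$$

If $m=[K]$ is such a hinge, then (6) gives $Y_k=1$ conditional probability $\operatorname{expit}(\theta+\lambda+X)$ in that pattern.

*Step 3: wiring.* Divide the coordinates into coordinate 1, the set $D$, and triples $\{c_i,o_i,v_i\}$ for $i=1,\dots,T$. Let $E_i$ be the union of the triples with index less than $i$. Put $V_1=\emptyset$ and $V_i=\{v_{i-1}\}$ for $i\ge2$. Take a large number $R$ and set $t_\emptyset=R$. Layer $i$ uses the following patterns.

1. The pattern $E_i\cup\{o_i\}$ is constant, with value $R$.
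2. The pattern $E_i\cup\{o_i,v_i\}$ is the hinge $(E_i\cup\{o_i\},v_i,-R/2)$, with $a_m=3R/2$. By (7), its value is $R-\lambda+o(1)$ uniformly on $I$ as $R\to\infty$.
3. For a gate $A\in\mathcal A_i$ of the form $a-\operatorname{sp}(b+\cdot)$, the pattern $E_i\cup\{c_i,v_i\}\cup A$ is the hinge $(V_i,c_i,b-R)$, with $a_m=a$.
4. For a gate of the form $a+\operatorname{sp}(b+\cdot)$, the pattern $E_i\cup\{c_i\}\cup A$ is the hinge $(V_i,c_i,b-R)$, with $a_m=0$. The pattern $E_i\cup\{c_i,v_i\}\cup A$ is a negation at $v_i$, with $a_m=a$.

Finally, $[K]$ is the hinge $(V_{T+1},1,b_0-R)$. All other patterns are idle.

Consider the hinge $m$ of a gate $A$ in layer $i\ge2$. We list the non-idle patterns $S$ with $v_{i-1}\in S\subsetneq m$. Patterns from layers before $i-1$ lack $v_{i-1}$, and those from layers after $i$ contain $o_i\notin m$. No pattern from layer $i$ qualifies, because $o_i\notin m$ and no other member of $\mathcal A_i$ is contained in $A$. What remains from layer $i-1$ is the pattern in item 2 and the patterns $E_{i-1}\cup\{c_{i-1},v_{i-1}\}\cup A'$ with $A'\in\mathcal A_{i-1}$ and $A'\subseteq A$. None of these contains $c_i$, so (7) applies. For $i=1$, the only non-idle proper subset of $m$ is $\emptyset$, and $X=R$.

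Induction on $i$ now shows, uniformly on $I$ as $R\to\infty$, that

$$
\theta+\lambda+X\to b+X_{i,A},\qquad \operatorname{sp}(\theta+\lambda)\to0,\qquad t_{E_i\cup\{c_i,v_i\}\cup A}\to f_{i,A}.
$$

The same argument shows that the conditional probability of $Y_1=1$ in pattern $[K]$ tends to $G$. Every other pattern containing coordinate 1 is idle and gives $Y_1=1$ probability zero. Patterns not containing coordinate 1 contribute a constant to $\psi$, since $Y_1$ is observed in them. Taking $R$ large and then moving the $u_{m,k}$ into $(0,1)$ proves the lemma. ∎

We will use one simple network twice. Suppose $L$ divides $j$, and define

$$
\Gamma(j,L)=\frac{j!}{(L!)^{j/L}}.
$$

This is the number of chains that grow from $\emptyset$ to a given $j$-element set $H$ in steps of $L$ elements. Let layer $i$ consist of all subsets of $H$ of size $iL$, with identity gates. After $j/L$ layers there is one gate, $H$, and its value is $\Gamma(j,L)\lambda$. We call this network an *amplifier*.

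## 3 Asymptotic Results

### 3.1 Results for the Number of Tipping Points

The next theorem shows that both bounds in Theorem 1(c) are sharp to leading order on the logarithmic scale.

**Theorem 2.** *Fix $\delta\in(0,1)$. As $K\to\infty$, uniformly over closed intervals $I$ of length $\Lambda\in[2^{-K},\infty]$,*

$$
\log N_K(I,\delta)=\min\Big\{K\log K,\ \tfrac12(K\log K+\log\Lambda)\Big\}+O(K\log\log K).
$$

*The lower bound is attained by a prevalence curve that alternates between values below $(1-\delta)/2$ and above $(1+\delta)/2$. If positive pattern probabilities $(\pi_m)$ are prescribed, the same lower bound holds for swings of size $\delta\pi_{[K]}$.*

*Proof.* The upper bound follows from Theorem 1(c). For the lower bound, let $n=rL$ for positive integers $r$ and $L$, to be chosen in Step 4.

*Step 1: a coloring.* We color subsets as in the code construction of Graham and Sloane (1980). Take a prime $p$ with $n<p\le2n$, and give $A\subseteq[n]$ the color

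$$
\Big(\sum_{a\in A}a^j \bmod p\Big)_{j=1}^L.
$$

Number the colors as $\chi(A)\in\{1,\dots,W\}$, where $W=p^L$.

Distinct sets obtained by adding $L$ elements to the same set have distinct colors. Otherwise the two added sets would have the same first $L$ power sums modulo $p$. Since $L<p$, Newton's identities would make them the root sets of the same monic polynomial over $\mathbb F_p$, so they would be equal.

*Step 2: bumps.* For $w\ge4n$, let

$$
h_w(x)=\operatorname{sp}(x+w)-2\operatorname{sp}(x)+\operatorname{sp}(x-w)=\log\frac{\cosh x+\cosh w}{\cosh x+1}.
$$

The last expression gives $0\le h_w(x)\le e^{w-|x|}$ and $h_w(0)\ge w-\log4$. Thus

$$
h_w(0)\ge w/2,\qquad h_w(x)\le2^{-n}\quad\text{for }|x|\ge2w. \tag{8}
$$

Put $w_i=4n(20W)^{r-i}$ and $g_\emptyset(x)=x$. For $A\subseteq[n]$ of size $iL$, with $1\le i\le r$, define

$$
X_A=\sum_{A'\subset A,\ |A'|=(i-1)L}g_{A'},\qquad g_A=h_{w_i}\big(X_A-7w_i\chi(A)\big).
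$$

*Step 3: one excursion for each chain.* Start with $J_0=[0,w_0/2]$. To each chain $\emptyset=A_0\subset\dots\subset A_i$ with $|A_j|=jL$, we attach a closed interval $J_i$, contained in the interval $J_{i-1}$ of the shorter chain, such that:

1. on $J_i$, we have $0\le g_A\le2^{-n}$ for every $A\ne A_i$ of size $iL$;
2. the image of $J_i$ under $g_{A_i}$ contains $[1,w_i/2]$;
3. if $i\ge1$, then $g_{A_i}\le1$ at both ends of $J_i$.

These properties hold for $i=0$. Suppose they hold for $i-1$, and write $g=g_{A_{i-1}}$ and $\tau=7w_i\chi(A_i)$. The window $[\tau-3w_i,\tau+3w_i]$ lies in $[1,w_{i-1}/2]$. By continuity and property 2, there is a closed subinterval $J_i$ of $J_{i-1}$ that $g$ maps onto this window, sending its ends to the two ends of the window.

By property 1, on $J_i$ a set $A$ of size $iL$ has $X_A\in[g,g+1]$ if it contains $A_{i-1}$, and $X_A\in[0,1]$ otherwise. Let $A\ne A_i$. In the first case $\chi(A)\ne\chi(A_i)$ by Step 1, and in the second case $7w_i\chi(A)\ge7w_i$. Either way,

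$$
|X_A-7w_i\chi(A)|\ge4w_i-1\ge2w_i,
$$

so (8) gives property 1.

At the two ends of $J_i$, the quantity $X_{A_i}-\tau$ has opposite signs and absolute value at least $3w_i-1\ge2w_i$. It vanishes somewhere between them. Properties 2 and 3 now follow from (8).

Different extensions of a chain have disjoint windows, and hence disjoint intervals. We obtain $\Gamma(n,L)$ disjoint subintervals of $J_0$. On each, $g_{[n]}$ is at most 1 at both ends and at least $2n$ somewhere inside. Therefore $\operatorname{expit}(g_{[n]}-n)$ makes $2\Gamma(n,L)$ swings between values at most $\operatorname{expit}(1-n)$ and at least $\operatorname{expit}(n)$.

*Step 4: counting outcomes.* By shrinking $I$ if necessary, assume $I=[\lambda_0,\lambda_0+\Lambda]$ with $\Lambda\le K^K$. Begin with an amplifier on a separate set $H$ of $n'=r'L$ labels, omitting it if $n'=0$. Take $x=\Gamma(n',L)(\lambda-\lambda_0)$, absorbing the shift into the constants of the next layer.

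Each $g_A$ is a sum of four gates. To provide them, take new disjoint sets $D_1,\dots,D_r$ of four labels each. Let layer $r'+i$ consist of the sets

$$
H\cup D_1\cup\dots\cup D_{i-1}\cup\{\ell\}\cup A,\qquad \ell\in D_i,\quad A\subseteq[n],\quad|A|=iL.
$$

These sets have equal size, and the inclusion rule supplies exactly the inputs $X_A$. Lemma 1 applies, and $x$ covers $J_0$, provided that

$$
n+n'+7r+3r'+1\le K,\qquad \Gamma(n',L)\Lambda\ge w_0/2. \tag{9}
$$

Set

$$
L=\lceil\log K\rceil,\qquad \nu=\frac12\Big(K+\frac{\log\Lambda}{\log K}\Big),\qquad \Delta=\frac{3K\log\log K}{\log K}.
$$

For large $K$ we have $K/3\le\nu\le K$. Let $n$ be the largest multiple of $L$ not exceeding $\nu-\Delta$, and let $n'$ be the smallest multiple of $L$ not less than $K-\nu$. Then $n+n'\le K-\Delta+L$ and $r+r'=O(K/\log K)$. This gives the first condition in (9) for large $K$.

For a multiple $j\le K$ of $L$, the inequalities $j!\ge(j/e)^j$, $L!\le L^L$ and $j\log(K/j)\le K$ imply, for large $K$,

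$$
\log\Gamma(j,L)\ge j\log K-2K\log\log K. \tag{10}
$$

This also holds for $j=0$. Hence $\log\{\Gamma(n',L)\Lambda\}\ge\nu\log K-2K\log\log K$. On the other hand,

$$
\log w_0\le n\log K+O(K)\le\nu\log K-3K\log\log K+O(K).
$$

The second condition in (9) follows for large $K$.

Finally, (10) gives $\log\Gamma(n,L)\ge\nu\log K-O(K\log\log K)$. Since $n\to\infty$, the low and high values in Step 3 tend to 0 and 1. Lemma 1 now gives all the assertions. ∎

**Corollary 2.1.** *For fixed $\delta\in(0,1)$,*

$$
N_K([0,2],\delta)=K^{(1/2+o(1))K},\qquad N_K(\mathbb R,\delta)=K^{(1+o(1))K}.
$$

*Proof.* Take $\Lambda=2$ and $\Lambda=\infty$ in Theorem 2. ∎

Each swing of the extremal prevalence curve contains a tipping point for the conclusion that the prevalence exceeds $1/2$. A grid with fewer points than there are excursions misses at least one excursion entirely. Narrowing the range to $e^\lambda\in[2,3]$ leaves the exponent $1/2$ unchanged.

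### 3.2 Results for the Shape of the Curve

We next ask how closely a prevalence curve can follow a prescribed function. The construction averages many curves, one for each observed state of a second block of outcomes.

**Lemma 2.** *Let $0\le s\le n$ and $W=\binom ns2^{n-s}$. The average of any $W$ prevalence curves with $K_0$ outcomes is a uniform limit of prevalence curves with $K_0+n$ outcomes.*

*Proof.* Let $P^1,\dots,P^W$ be the observed-data laws, on a block $C$ of coordinates, and let $Q^j_\lambda$ be their solutions of (2). Add a block $U$ of $n$ coordinates, and write $m_C=m\cap C$ and $m_U=m\cap U$. Index the $W$ states $(m_U,y_{U\setminus m_U})$ with $|m_U|=s$ by $j$.

Define an unnormalized observed table to equal $P^j$ in state $j$, and to equal 1 in every cell with $|m_U|\ne s$. Put $\rho(y)=e^{\lambda y}/(1+e^\lambda)$. We claim that its solution satisfies

$$
Q_\lambda(y,m)=
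\begin{cases}
\prod_{k\in m}\rho(y_k), & |m_U|<s,\\[2pt]
Q^j_\lambda(y_C,m_C)\prod_{k\in m_U}\rho(y_k), & \text{in state }j.
\end{cases}
$$

This array has the required margins. The baseline $\prod_{k\in m}\rho(y_k)$ has the form (1). In state $j$, the log ratio to the baseline is a sum, over $S\subseteq m_C$, of functions of $y_{C\setminus S}$. Add the term indexed by $S$ to $x_{m_U\cup S}$. This is allowed because $j$ does not depend on $y_{m_U}$. It affects no pattern whose $U$-part is a different set of size at most $s$. Since (2) involves only subpatterns, the claim follows.

Now rescale all patterns with $|m_U|\ne s$ by a factor tending to zero, and normalize. ∎

Fix an integer $\kappa\ge1$ and define

$$
\varepsilon_K=\sup_g\inf_\psi\sup_{\lambda\in[0,2]}|\psi(\lambda)-g(\lambda)|.
$$

Here $g:[0,2]\to[0,1]$ ranges over functions with Lipschitz constant at most $\kappa$, and $\psi$ ranges over prevalence curves with $K$ outcomes.

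**Theorem 3.** *For all sufficiently large $K$,*

$$
\frac{3^{-K}}{\lceil2K\log K\rceil}\le\varepsilon_K\le3^{-K+O(K/\log K)}.
$$

*Proof.* For the upper bound, let $n'$ be the least integer with $n'!\ge9^K$, so that $n'=O(K/\log K)$. Put $K_0=4n'+8\kappa+4$ and $n=K-K_0$. Choose $s$ so that $W=\binom ns2^{n-s}\ge3^n/(n+1)$.

On the grid $\lambda_i=i/(\kappa W)$, $0\le i\le2\kappa W$, the integers $N_i=\lfloor Wg(\lambda_i)\rfloor$ lie in $[0,W]$ and change by at most one at each step. Arrange $W$ switches on a circle, with an arc of $N_0$ of them on. When $N_i$ increases, turn on the switch just ahead of the arc. When it decreases, turn off the switch at the rear. Both ends of the arc move in the same direction and make at most $2\kappa$ circuits. Each switch therefore changes at most $4\kappa$ times.

Let $\sigma_j(\lambda)$ be the linear interpolation of the state of switch $j$. The average of the $\sigma_j$ interpolates $N_i/W$, so it is within $2/W$ of $g$.

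Put $w=n'!/(\kappa W)\ge3^K/\kappa$. The function $w\sigma_j$ is a constant plus at most $8\kappa$ terms of the form $\pm\max(n'!\,\lambda+b,0)$. Replacing each maximum by $\operatorname{sp}(n'!\,\lambda+b)$ changes the sum by at most $8\kappa$.

Take an amplifier with $L=1$ on a set $H$ of $n'$ labels. Follow it by one layer of gates $H\cup\{\ell\}$, using a new label $\ell$ for each term. This network has output

$$
G_j=\operatorname{expit}(w\sigma_j-w/2+\eta_j),\qquad|\eta_j|\le8\kappa,
$$

and Lemma 1 applies to it with $K_0$ outcomes.

On a grid interval where switch $j$ does not change, $|G_j-\sigma_j|\le e^{8\kappa-w/2}\le1/W$ for large $K$. At most one switch changes on each grid interval. Hence the average of the $G_j$ is within $4/W$ of $g$. Lemmas 1 and 2 give

$$
\varepsilon_K\le4/W\le4(K+1)3^{K_0-K}.
$$

For the lower bound we count sign patterns, a standard method in approximation theory. Warren (1968) proved that $N\ge q$ real polynomials of degree at most $d$ in $q$ variables take at most $(4edN/q)^q$ sign patterns with no zero entry.

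Take $q=3^K$, $r=\lceil2K\log K\rceil$ and $N=qr$. At the points $2i/N$, $i=1,\dots,N$, every choice of values $1/2\pm1/N$ extends to an admissible $g$. If $\varepsilon_K<1/N$, the numbers $\psi(2i/N)-1/2$ therefore take all $2^N$ sign patterns as $P$ varies.

By Theorem 1(a), these are the signs of polynomials in the $q$ cells of $P$, of degree at most $d=2\cdot4^KK!$. Warren's bound gives $2^r\le4edr$. This is false for large $K$, because $\log(4edr)\le K\log K+O(K)$ and $2\log2>1$. ∎

**Corollary 3.1.** *Every continuous function from $[0,2]$ to $[0,1]$ is a uniform limit of prevalence curves as $K\to\infty$.*

*Proof.* Approximate it by piecewise linear interpolants and apply Theorem 3. ∎

## 4 Illustration

Monotonicity already fails with two outcomes. Table 1 gives artificial counts for 2,000 subjects, which we treat as the observed-data law.

*Table 1. An observed table with a non-monotone prevalence curve.*

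| | $Y_2=0$ | $Y_2=1$ | $Y_2$ missing |
|---|---:|---:|---:|
| $Y_1=0$ | 100 | 10 | 1 |
| $Y_1=1$ | 1000 | 1 | 10 |
| $Y_1$ missing | 10 | 10 | 858 |

Write $z=e^\lambda$. By (2), the odds of $Y_1=1$ among subjects missing both outcomes are

$$
\omega=\frac{100z(10+z)(100+11z+10z^2)}{(1000+z)(10+11z+100z^2)},
$$

and the prevalence is

$$
\psi=\frac1{2000}\Big(1011+\frac{100z}{1+10z}+\frac{10z}{10+z}+\frac{858\,\omega}{1+\omega}\Big).
$$

At $z=1,2,3,e^2$, its values are $0.735$, $0.714$, $0.717$ and $0.781$. Assuming that a positive outcome doubles the conditional odds of its being missing thus lowers the prevalence. The conclusion $\psi>0.725$ holds at $\lambda=0$ and $\lambda=2$, but fails at odds ratios 2 and 3.

## 5 Discussion

The parameter $\lambda$ has a simple conditional interpretation, but its marginal effect can be very complicated. Each change in $\lambda$ forces the remaining loglinear terms to adjust so that the observed law is preserved, and the adjustments accumulate along chains of patterns. Theorems 2 and 3 show how little can be guaranteed about the result without further assumptions.

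For comparison, one could tilt the NSC imputation distribution once, drawing $y_m$ with probability proportional to $Q_0(y_m\mid y_{-m},m)e^{\lambda|y_m|}$. Cheng et al. (2022) use exponential tilting around a different benchmark. The derivative of the resulting curve is an average of conditional covariances between $\phi(Y)$ and $|Y_m|$, so its absolute value is at most $K/4$. Such a curve makes at most $K\Lambda/(4\delta)$ swings of size $\delta$ on an interval of length $\Lambda$. The price is that $\lambda$ generally ceases to be the conditional log odds ratio between $Y_k$ and $M_k$.

Our results have three main limitations. First, the constructions are asymptotic in $K$ and use very small cell probabilities. In Theorem 2 the swings also come from subjects with every outcome missing. Nothing here suggests that the six-visit trial analyzed by Ren et al. (2023) has hidden tipping points.

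Second, we study the identified law $Q_\lambda$. It is a fixed point of the population version of their imputation algorithm when all admissible interactions are included, since those regressions then reproduce its full conditionals. A working model with only main effects generally has a different target when $K\ge3$, and our lower bounds do not cover it.

Third, the exponent $1/2$ concerns swings of a fixed size. If arbitrarily small threshold crossings on $[0,2]$ are counted, Theorems 1(a) and 2 place the maximum between $K^{(1/2+o(1))K}$ and $K^{(1+o(1))K}$. Its exact order remains open, as does the behavior of the curve under a uniform bound on the conditional odds.
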